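# The worst-case contraction of Elo ratings for round-robin tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

Two rating lists with the same total are updated by the logistic Elo rule after each round-robin tournament, with the same results. How far apart can they still be after $n$ tournaments? The question is studied for $N$ players under the condition $KLN<1$, where $K$ is the Elo factor and $L$ is the maximal slope of the expected score. The largest possible distance has the exact order $n^{-1}$ for two players, $n^{-2/3}$ for three players, and $(\ln n)^{-\alpha}$ for four players, with $\alpha=\ln 3/\ln(10/9)$. For $N\ge5$ it lies between two negative powers of $\ln n$, whose exponents have the orders $1/N$ and $1/(N\ln N)$. The upper bounds hold for arbitrary scores in $[0,1]$. The lower bounds use only wins and losses.

**Keywords:** Elo, round-robin tournaments, contractivity, iterated functions, averaging dynamics.

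*Mathematics Subject Classification.* 60J20, 91D30, 39A30.

## Contents

1. Introduction
2. Rates of forgetting
3. Upper bounds
4. Lower bounds
5. On the remaining contractivity

## 1 Introduction

A rating system has to start from some list of numbers, and later results are supposed to erase the errors in that list. If the update is a contraction, this happens at a geometric rate, whatever the results are. Junca [10] gave conditions for the round-robin Elo update to be a contraction. He also observed that they fail for the system used in practice. This paper measures how much contraction that system retains.

**The Elo model.** Each of $N\ge2$ players meets every other player once per tournament. The scores of tournament $n$ satisfy $\mathbb S^n_{ij}\in[0,1]$ and $\mathbb S^n_{ij}+\mathbb S^n_{ji}=1$. The ratings [8, 10] follow

$$R_i^{n+1}=R_i^n+K\sum_{j\ne i}\big(\mathbb S_{ij}^{n+1}-b(R_i^n-R_j^n)\big),\qquad b(x)=\frac1{1+e^{-x}}. \tag{1.1}$$

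Here the usual ratings and the usual $K>0$ have been multiplied by $\ln10/400$, so that $L=\sup b'=1/4$. The total rating is conserved and is normalized to $0$. Thus $R^n\in\mathbf 1^\perp$, where $\mathbf 1=(1,\dots,1)$. Throughout the paper,

$$KLN<1,\qquad\text{that is,}\qquad KN<4. \tag{1.2}$$

This is the condition of [10, Proposition 3.5]. For the chess factor $20$ it allows up to $34$ players.

**The question.** Let $R^0\ne\tilde R^0$ belong to $\mathbf 1^\perp$, and update both lists with the same scores. With the Euclidean norm, set

$$E_n=\sup_{\mathbb S^1,\dots,\mathbb S^n}\|R^n-\tilde R^n\|. \tag{1.3}$$

If $b$ is replaced by $1/2+Lx$, then $E_n=(1-KLN)^nE_0$. The decay is also geometric for the nonlinear functions of [10], which satisfy $\inf b'>0$. For the logistic function $\inf b'=0$, and the ratings can be unbounded [11]. Does $E_n$ still tend to $0$, and how fast?

**Earlier work.** The known convergence theorems for the logistic model rely on random results. Avdeev [4] treated two players, and Aldous [1] treated randomly chosen pairs. For uniformly chosen pairs of fixed strengths, Cortez and Tossounian [6] proved that two lists fed with the same games merge almost surely, and that the law converges exponentially fast. Olesker-Taylor and Zanetti [13] obtained rates for capped ratings. Evolving strengths and rating-based pairings are studied in [17] and [12].

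For arbitrary results, the existing estimates concern a single list: its largest rating (Shah [14]), its regret [15], or its average prediction bias [2]. To our knowledge the quantity (1.3) has not been studied.

**Results.** Under (1.2):

- the initial list is always forgotten, uniformly over all results;
- the worst-case rate is exactly $n^{-1}$ for $N=2$ and $n^{-2/3}$ for $N=3$;
- from four players on, it is only a power of $\ln n$, and the power is found for $N=4$;
- for large $N$ the exponent has order $1/N$, up to a factor $\ln N$.

**Why four players differ.** An error shared by a group of players survives for a time about $e^d$ if the group is at distance $d$ from the others. Widening a gap destroys the difference of the errors across that gap. With four players, however, a widest gap can be enlarged indirectly. In a large unit, the ratings can follow the cycle

$$(9,9,-9,-9)\to(15,3,-9,-9)\to(15,-5,-5,-5)\to(15,5,-5,-15)\to(10,10,-10,-10).$$

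The ratings are multiplied by $10/9$, while the error is only divided by $3$. It is proved below that no strategy has a better exchange rate.

Section 2 states the theorem and three basic lemmas. Sections 3 and 4 prove the upper and the lower bounds. Section 5 discusses their scope.

## 2 Rates of forgetting

The letters $c,C$ denote positive constants depending only on $N,K,R^0,\tilde R^0$. The letters $c_*,C_*$ denote positive absolute constants. All of them may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

**Theorem 2.1 (Worst-case contraction).** *Assume (1.2), let $R^0\neq\tilde R^0$ belong to $\mathbf 1^\perp$, and put $\alpha=\ln3/\ln(10/9)=10.427\ldots$ For all $n\ge2$,*

$$E_n\asymp\begin{cases}n^{-1}&\text{if }N=2,\\ n^{-2/3}&\text{if }N=3,\\ (\ln n)^{-\alpha}&\text{if }N=4,\end{cases}$$

*and, if $N\ge5$,*

$$c\,(\ln n)^{-\min(\alpha,\,C_*/N)}\le E_n\le C\,(\ln n)^{-c_*/(N\ln N)}.$$

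*The lower bounds are attained with scores in $\{0,1\}$. For $N\ne3$, one infinite sequence of such scores attains them for all $n$.*

The upper bounds apply to every random model of the scores, with no independence, stationarity or transitivity. The lower bounds also have a probabilistic meaning. In the Bernoulli model of [10], with independent games and $0<p_{ij}<1$, every finite sequence of wins and losses has positive probability. So the theorem gives the same two-sided bounds for $\|R^n-\tilde R^n\|_{L^\infty(\Omega)}$, the quantity that decays geometrically in the contractive case.

Let $v^n=\tilde R^n-R^n$ be the *error* and $\omega_n=\max_iv_i^n-\min_iv_i^n$. The Laplacian with symmetric weights $w_{ij}\geq0$ is the symmetric matrix with quadratic form $\sum_{i<j}w_{ij}(z_i-z_j)^2$.

**Lemma 2.2 (The error is averaged).** *One has $v^{n+1}=(I-KH_n)v^n$, where $H_n$ is a Laplacian with weights $0<w^n_{ij}\le1/4$ satisfying*

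$$e^{-\omega_n}\le \frac{w_{ij}^n}{b'(R_i^n-R_j^n)}\le e^{\omega_n}. \tag{2.1}$$

*The error never vanishes. Every convex, permutation-invariant function of $v^n$ is nonincreasing, and*

$$\|v^{n+1}\|^2\le\|v^n\|^2-K\langle v^n,H_nv^n\rangle. \tag{2.2}$$

**Proof:** Take $w_{ij}^n=\int_0^1b'\big(R^n_i-R^n_j+t(v^n_i-v^n_j)\big)dt$, and use $|(\ln b')'|\le1$. By (1.2), $I-KH_n$ is doubly stochastic with spectrum in $[1-KN/4,1]\subset(0,1]$. $\square$

We will use $e^{-|x|}/4\le b'(x)\le e^{-|x|}$ without comment. For $r\in\mathbf 1^\perp$, let $\Sigma_k(r)$ be the sum of its $k$ largest entries, with $\Sigma_0=\Sigma_N=0$. The gap between ranks $k$ and $k+1$ is

$$g_k=2\Sigma_k-\Sigma_{k-1}-\Sigma_{k+1}\geq 0.$$

The symbol $\Delta$ denotes the increment from time $n$ to time $n+1$.

**Lemma 2.3 (Points cross a wide gap slowly).** *In one tournament each rating moves by less than $KN<4$, each gap moves by less than $8$, and*

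$$\Delta\Sigma_k\le Ce^{-g_k(R^n)}. \tag{2.3}$$

**Proof:** The first two claims follow from (1.1), and they give (2.3) when $g_k<8$. If $g_k\ge8$, the set $A$ of the $k$ leaders does not change. Hence $\Delta\Sigma_k\le K\sum_{i\in A,j\notin A}b(R^n_j-R^n_i)\le KN^2e^{-g_k}$. $\square$

**Lemma 2.4 (From size to time).** *If $\beta>0$ and $\|v^n\|\,\|R^n\|^\beta\le C$ for all $n$ and all scores, then $E_n\le C(\ln n)^{-\beta}$ for $n\geq2$.*

**Proof:** Put $t=\|v^n\|^{-1/\beta}\ge c$. For $m\le n$ we have $\|R^m\|\le Ct$, so all the weights of $H_m$ are at least $ce^{-Ct}$. By (2.2), $t^{-\beta}\le\|v^0\|\exp(-cne^{-Ct})$. This forces $t\ge c\ln n$. $\square$

Finally, for $1\le k<N$ let $e_k$ be the unit vector positively proportional to $\mathbf 1_{\{1,\dots,k\}}-(k/N)\mathbf 1$. These vectors form a basis of $\mathbf 1^\perp$, and

$$\langle e_k,e_l\rangle=\sqrt{\frac{k(N-l)}{l(N-k)}}\ge\frac1N\qquad(k\le l). \tag{2.4}$$

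The coordinates of $y\in\mathbf 1^\perp$ in this basis are $\sqrt{k(N-k)/N}\,(y_k-y_{k+1})$. Their absolute values sum to at most $N\|y\|$.

## 3 Upper bounds

In each case we show that the ratings can become large only if the error becomes small.

### 3.1 Two and three players

**Proposition 3.1.** *Let $N\in\{2,3\}$ and $m_n=2\|R^n\|_\infty/(N-1)$. For all scores, $\|v^n\|\le Ce^{-m_n}$ and $\|v^n\|\le Cn^{-2/N}$.*

**Proof:** Let $\lambda_n$ be the smallest eigenvalue of $KH_n$ on $\mathbf 1^\perp$. Let $\lambda_n^0$ be the same quantity for the weights $b'(R_i^n-R_j^n)$. We claim that, if $m_n$ is large and $\Delta m>0$, then

$$\lambda_n^0\ge(1-Ce^{-m_n})\,\Delta m. \tag{3.1}$$

For $N=2$ this follows from $\Delta m\le2Ke^{-m_n}$ and $\lambda_n^0=2Kb'(m_n)$.

For $N=3$ we have $m=\max(\Sigma_1,\Sigma_2)$. By the symmetry $r\mapsto-r$, assume that $m_{n+1}=\Sigma_1(R^{n+1})$. At time $n$ we then have $\Sigma_2\le m_n<\Sigma_1+\Delta\Sigma_1$. So $g_1\ge m_n-8$, the leader does not change, and

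$$\Delta m\le\Delta\Sigma_1\le Ke^{-g_1}(1+e^{-g_2}),\qquad g_2-g_1=3(\Sigma_2-\Sigma_1)\le Ce^{-m_n}.$$

With unit weights, the smallest nonzero eigenvalue is $3$ for the triangle and $1$ for the path. Therefore

$$\lambda_n^0\ge K\big[\min(b'(g_1),b'(g_2))+2b'(g_1+g_2)\big]\ge(1-Ce^{-m_n})Ke^{-g_1}(1+2e^{-g_2}),$$

which proves (3.1).

Since $|\Delta m|<8$, (3.1) shows that the increments of $m+C'e^{-m}$ are at most $\lambda_n^0$ while $m$ is large, for a suitable $C'$. Summing from the last time at which $m$ was not large gives $m_n\le C+\sum_{k<n}\lambda_k^0$.

By (2.1) and the inequality $\|v^{k+1}\|\le(1-\lambda_k)\|v^k\|$,

$$\sum_{k<n}(\lambda_k^0-\lambda_k)\le\sum_{k<n}(e^{\omega_k}-1)\lambda_k\le C\sum_{k<n}\lambda_k\|v^k\|\le C\|v^0\|.$$

With $\Lambda_n=\sum_{k<n}\lambda_k$, we obtain $m_n\le C+\Lambda_n$ and $\|v^n\|\le e^{-\Lambda_n}\|v^0\|$. This is the first assertion.

Every gap is at most $Nm_n/2$, so $\lambda_n\ge ce^{-Nm_n/2}\ge ce^{-N\Lambda_n/2}$. Thus $e^{N\Lambda_n/2}$ increases by at least $c$ at each step, and the second assertion follows. $\square$

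### 3.2 Four players

**Proposition 3.2.** *If $N=4$, then $\|v^n\|\,\|R^n\|^\alpha\le C$ for all scores. Hence $E_n\le C(\ln n)^{-\alpha}$.*

**Proof:** *Step 1: two sizes for the ratings.* Write $(x,y,z)=(\Sigma_1,\Sigma_2,\Sigma_3)$, so that

$$g_1=2x-y,\qquad g_2=2y-x-z,\qquad g_3=2z-y.$$

Define

$$q=\max\Big(y,\ \tfrac43x,\ \tfrac43z\Big),\qquad p=\max\Big(y,\ \tfrac65x,\ \tfrac65z,\ \min\big(x+\tfrac z3,\ z+\tfrac x3\big)\Big).$$

Then $\frac9{10}q\le p\le q$ and $q\asymp\|r\|$. We claim that

$$\Delta q\le Ce^{-\max(g_1,g_3)},\qquad \Delta p\le Ce^{-\max(g_2,\min(g_1,g_3))}. \tag{3.2}$$

By Lemma 2.3, the gaps here and in (2.3) may be evaluated at time $n+1$. At that time assume, by symmetry, that $x\ge z$, that is, $g_1\ge g_3$. The increment of a maximum is at most the increment of a term that attains it at time $n+1$. Now apply (2.3) in each case.

- If $q=\frac43x$, then $\Delta q\le Ce^{-g_1}$.
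- If $q=y$, then $\Delta q\le Ce^{-g_2}$, and $g_2-g_1=3y-3x-z\ge x-z\ge0$.
- If $p=y$, then $\Delta p\le Ce^{-g_2}$, and $g_2-g_3=3(y-z-x/3)\ge0$.
- If $p=z+x/3$, then $g_3\ge g_2$ by the same identity, and $\Delta p\le\frac43\max(\Delta x,\Delta z,0)\le Ce^{-g_3}$.
- If $p=\frac65x$, then $\Delta p\le Ce^{-g_1}$. Since $z\ge y/2$, we have $g_1-g_2=3x+z-3y\ge3x-\frac52y\ge0$.

This proves (3.2).

*Step 2: two sizes for the error.* On $\mathbf 1^\perp$ consider the norms

$$a=\max_i|v_i|,\qquad d=\tfrac12\max_{i\ne j}|v_i+v_j|.$$

Both are nonincreasing in time, by Lemma 2.2. We have $d\le a\le3d$, because $2v_i=\sum_{j\ne i}(v_i+v_j)$. Set $\theta=\log_3(a/d)\in[0,1]$.

Let $\delta_k$ be the absolute difference between the errors of the players of ranks $k$ and $k+1$ at time $n$. The Lipschitz function $a-d$ vanishes on $\{\delta_1=\delta_3=0\}$. The Lipschitz function $3d-a$ vanishes on $\{\delta_1=\delta_2=0\}$ and on $\{\delta_2=\delta_3=0\}$. Consequently

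$$a\theta\le C(\delta_1+\delta_3),\qquad a(1-\theta)\le C\big(\delta_2+\min(\delta_1,\delta_3)\big).$$

Put $F_n=K\sum_{i<j}w^n_{ij}|v^n_i-v^n_j|$, so that $F_n\ge c\sum_ke^{-g_k}\delta_k$. Together with (3.2), this gives

$$\theta_n(\Delta q)_++(1-\theta_n)(\Delta p)_+\le CF_n/a_n. \tag{3.3}$$

*Step 3: the fluxes $F_n$ are summable.* Estimates of this kind are standard for averaging systems [5, 9]. Let $\mathcal G(v)=\sum_{i<j}|v_i-v_j|$. Replacing $v_i$ and $v_j$ by their mean lowers $\mathcal G$ by at least $|v_i-v_j|$.

Here $K<1$. So $I-\frac13KH_n$ is a convex combination of the identity and these pair averagings, which have the coefficients $\frac23Kw^n_{ij}$. Also $I-\frac43KH_n$ is doubly stochastic. Since

$$I-KH_n=\tfrac13\big(I-\tfrac13KH_n\big)+\tfrac23\big(I-\tfrac43KH_n\big),$$

convexity gives $\mathcal G(v^{n+1})\le\mathcal G(v^n)-\frac29F_n$. With $G_n=\mathcal G(v^n)/\mathcal G(v^0)\in(0,1]$, it follows that

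$$F_n/a_n\le C(G_n-G_{n+1})/G_n. \tag{3.4}$$

*Step 4: a Lyapunov function.* For $r\ne0$ set $\tau=\alpha\log_3(q/p)$. The value of $\alpha$ ensures that $\tau\in[0,1]$. Define

$$\Psi(r,v)=\ln a+\alpha\ln q+(1-\theta)(1-\tau)\ln3 .$$

This function has two useful forms:

$$\Psi=\alpha\theta\ln q+\alpha(1-\theta)\ln p+(\text{a function of }v),$$
$$\Psi=\tau\ln a+(1-\tau)\ln d+(\text{a function of }r).$$

Update $r$ first, using the first form with (3.3) and (3.4). Then update $v$, which can only lower the second form. If $R^n$ and $R^{n+1}$ are nonzero, we get

$$\Delta\Psi\le C\,\frac{G_n-G_{n+1}}{G_nq_n}. \tag{3.5}$$

Moreover $|\Psi(R^n,v^n)-\ln(G_nq_n^\alpha)|\le C$.

Suppose that $G_nq_n^\alpha>1$. Let $m$ be the smallest time such that $G_kq_k^\alpha>1$ for all $k\in[m,n]$. Then $G_mq_m^\alpha\le C$, because $G$ is nonincreasing and $\Delta q\le C$. For $m\le k<n$ we have $1/q_k\le G_k^{1/\alpha}$. By (3.5), the total increase of $\Psi$ on $[m,n]$ is at most

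$$C\sum_kG_k^{1/\alpha-1}(G_k-G_{k+1})\le C\int_0^1t^{1/\alpha-1}dt<\infty.$$

Thus $G_nq_n^\alpha\le C$ for all $n$, and Lemma 2.4 applies. $\square$

### 3.3 Any number of players

The difficulty is now that players can exchange ranks. We compare the error with an auxiliary system in which the values are attached to the ranks and not to the players.

**Proposition 3.3.** *For every $N\ge2$, $E_n\le C(\ln n)^{-c_*/(N\ln N)}$.*

**Proof:** Subdivide the segment from $R^0$ to $\tilde R^0$ and use the triangle inequality. This reduces the proof to the case $\omega_0\le1$.

Group the tournaments into blocks of length $T=\lceil1/(KN)\rceil$. Then $1\le KNT<5$, and a rating moves by less than $5$ during a block. Let $r^s$ be $R^{sT}$ in nonincreasing order, and let $u^s$ be $v^{sT}$ listed in the same order of the players. Define

$$\mathcal E_s(z)=\langle z,\mathcal L_sz\rangle=\sum_{k<l}e^{-(r_k^s-r_l^s)}(z_k-z_l)^2,\qquad Q_s=(I+\mathcal L_s)^{-1},$$

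and put $\eta_s=\|u^s\|^2-\|u^{s+1}\|^2$. Note that $0\le\mathcal L_s\le NI$.

*Step 1: the auxiliary system contracts when the ratings grow.* Let $\mathcal C$ be the cone of nonincreasing vectors in $\mathbf 1^\perp$. The matrix $NI-\mathcal L_s$ preserves $\mathcal C$, by an argument familiar in spectral seriation [3]. Indeed, write $w_{kl}$ for the weights of $\mathcal L_s$ and take $z\in\mathcal C$. For $l\ne k,k+1$,

$$w_{kl}(z_k-z_l)-w_{k+1,l}(z_{k+1}-z_l)=w_{kl}(z_k-z_{k+1})+(w_{kl}-w_{k+1,l})(z_{k+1}-z_l),$$

and the last product is nonpositive. Hence $(\mathcal L_sz)_k-(\mathcal L_sz)_{k+1}\le N(z_k-z_{k+1})$, as required. It follows that $Q_s=\sum_{m\ge0}(NI-\mathcal L_s)^m/(N+1)^{m+1}$ also preserves $\mathcal C$.

Take $y^{s_0}=e_k$ and $y^{s+1}=Q_sy^s$. Let $\chi\in\mathcal C$ have all its gaps equal to $1$, and put $\hat r^s=r^s+C_1\chi$. Summation by parts and (2.3) give

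$$\begin{aligned}\langle\hat r^{s+1},y^{s+1}\rangle-\langle\hat r^s,y^s\rangle&=\langle r^{s+1}-r^s,y^{s+1}\rangle-\langle\hat r^s,\mathcal L_sy^{s+1}\rangle\\&\le(C-C_1)\sum_le^{-g_l(r^s)}\big(y_l^{s+1}-y_{l+1}^{s+1}\big).\end{aligned}$$

Fix $C_1\geq C$, so that $\langle\hat r^s,y^s\rangle$ is nonincreasing. By (2.4), $\langle r,y\rangle\ge\|r\|\|y\|/N$ for $r,y\in\mathcal C$. Hence $\|r^{s_1}\|\|y^{s_1}\|\le N(\|r^{s_0}\|+C_2)$ for $s_1>s_0$, where $C_2=C_1\|\chi\|$. Expanding a general vector in the basis $(e_k)$, we obtain

$$\|r^{s_1}\|\ge4N^2(\|r^{s_0}\|+C_2)\quad\Longrightarrow\quad\|Q_{s_1-1}\cdots Q_{s_0}\|\le\tfrac14\ \text{ on }\mathbf 1^\perp. \tag{3.6}$$

*Step 2: the error nearly solves the auxiliary system.* Put $\xi_s=(I+\mathcal L_s)u^{s+1}-u^s$. We claim that, for every $z$,

$$|\langle z,\xi_s\rangle|\le C_*\sqrt{N\eta_s\,\mathcal E_s(z)}. \tag{3.7}$$

Label the players by their ranks at time $sT$, and let $\tilde u=v^{(s+1)T}$ with these labels. During the block, $c_*\mathcal L_s\le H_m\le C_*\mathcal L_s$. The Cauchy–Schwarz inequality and (2.2) give, for $sT\le n\le(s+1)T$,

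$$|\langle z,v^n-u^s\rangle|\le C_*\sqrt{KT\,\mathcal E_s(z)\,\eta_s}\le C_*\sqrt{\mathcal E_s(z)\,\eta_s/N}. \tag{3.8}$$

Taking $z=v^n-u^s$ yields $\|v^n-u^s\|^2\le C_*\eta_s$, so $\mathcal E_s(v^n-u^s)\le C_*N\eta_s$. By (2.2), some time $m$ of the block satisfies $\mathcal E_s(v^m)\le C_*\eta_s/(KT)\le C_*N\eta_s$. The triangle inequality then gives $\mathcal E_s(\tilde u)\le C_*N\eta_s$.

The ratings and the sorted ratings both move by less than $5$ in the block. So

$$\mathcal E_s(u^{s+1})\le C_*\mathcal E_{s+1}(u^{s+1})\le C_*\mathcal E_s(\tilde u)\le C_*N\eta_s .$$

This controls the part $\mathcal L_su^{s+1}$ of $\xi_s$, and (3.8) controls the part $\tilde u-u^s$. To obtain (3.7), it remains to prove

$$|\langle z,u^{s+1}-\tilde u\rangle|\le C_*\sqrt{\mathcal E_s(z)\,\mathcal E_s(\tilde u)}. \tag{3.9}$$

The inner product equals $\sum_k(z_k-z_{k+1})J_k$. Here $J_k$ is the sum of $\tilde u$ over the players who enter the top $k$ during the block, minus the sum over those who leave it. These two sets have equal size. If they are nonempty, all their members, as well as the players $k$ and $k+1$, have initial ratings within $10$ of $r_k^s$.

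For $t\in\mathbb Z$, set

$$I_t=\{l:|r_l^s-t|\le11\},\qquad D_t(z)^2=\sum_{l<l',\ l,l'\in I_t}(z_l-z_{l'})^2.$$

If $\bar z$ is the mean of $z$ on $I_t$, then $\sum_{l\in I_t}|z_l-\bar z|\le D_t(z)$. Consider the indices $k$ with $\lfloor r_k^s\rfloor=t$ and $J_k\ne0$. Each of them satisfies $|J_k|\le D_t(\tilde u)$, and the sum of their $|z_k-z_{k+1}|$ is at most $2D_t(z)$. A pair of players lies in at most $23$ sets $I_t$, and if it lies in one, its weight is at least $e^{-22}$. Thus $\sum_tD_t(z)^2\le C_*\mathcal E_s(z)$ for every $z$. Summing over $t$ proves (3.9).

*Step 3: duality.* Assume the hypothesis of (3.6). Define $z^{s_1}=u^{s_1}/\|u^{s_1}\|$ and, backwards in time, $z^s=Q_sz^{s+1}$. Since $\|z^{s+1}\|^2\ge\|z^s\|^2+2\mathcal E_s(z^s)$, we have $\sum_s\mathcal E_s(z^s)\le1/2$. Since $u^{s+1}=Q_s(u^s+\xi_s)$, the estimates (3.6) and (3.7) give

$$\|u^{s_1}\|=\langle z^{s_0},u^{s_0}\rangle+\sum_{s_0\le s<s_1}\langle z^s,\xi_s\rangle\le\tfrac14\|u^{s_0}\|+C_*\sqrt{N\big(\|u^{s_0}\|^2-\|u^{s_1}\|^2\big)}.$$

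Therefore $\|u^{s_1}\|\le e^{-c_*/N}\|u^{s_0}\|$.

Start from $s_0=0$, and let $s_{m+1}$ be the first $s>s_m$ with $\|r^s\|\ge4N^2(\|r^{s_m}\|+C_2)$, or $\infty$ if there is none. For $s_mT\le n<s_{m+1}T$ we have

$$\|R^n\|\le C(4N^2)^m,\qquad \|v^n\|\le e^{-c_*m/N}\|v^0\|.$$

Lemma 2.4 now applies with $\beta=c_*/(N\ln(4N^2))$. $\square$

## 4 Lower bounds

### 4.1 Steering the ratings with wins and losses

We design an ideal path $\rho^n$ for the ratings and then follow it within a bounded distance. The feedback rule is the first-order sigma-delta quantizer of signal processing [7], applied to each pair of players.

**Lemma 4.1 (Following a path).** *Let $Y^n$ be antisymmetric matrices with $Y^0=0$, and put $\rho^n=R^0+Y^n\mathbf 1$. Assume that*

$$Y_{ij}^{n+1}-Y_{ij}^n\le Kb(\rho_j^n-\rho_i^n-8)\qquad(i\ne j). \tag{4.1}$$

*Then there are scores in $\{0,1\}$ such that $\|R^n-\rho^n\|_\infty<4$ for all $n$. The scores $\mathbb S^n$ depend only on $R^0,Y^0,\dots,Y^n$.*

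**Proof:** Let $X_{ij}^n$ be the net number of points that $i$ has taken from $j$ up to time $n$. For $i<j$, let $i$ win the next game if $X_{ij}^n<Y_{ij}^{n+1}$, and let $j$ win otherwise. We show by induction that $|X_{ij}^n-Y_{ij}^n|\le K$, which implies $\|R^n-\rho^n\|_\infty<4$.

If $i$ wins, then $X_{ij}^{n+1}=X_{ij}^n+Kb(R_j^n-R_i^n)$. This is less than $Y_{ij}^{n+1}+K$. By (4.1) and the induction hypothesis, it is at least $Y_{ij}^{n+1}-K$. The other case is symmetric. $\square$

A *move* goes from $\rho$ to $\rho+Z\mathbf 1$ in equal steps, where $Z$ is antisymmetric. It has *height* $h\ge0$ if $\rho_i-\rho_j\le h$ along the move whenever $Z_{ij}>0$. By (4.1), such a move can be made in at most $C(1+\max Z_{ij})e^h$ tournaments. Three moves will be used repeatedly.

- *Gathering* a group $A$ replaces its ratings by their mean. Take $Z_{ij}=(\rho_j-\rho_i)/|A|$ for $i,j\in A$. The height is $0$.
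- *Spreading* a gathered group produces any nonincreasing list with the same mean and with gaps at most $h$. Take the $Z_{k,k+1}$ to be the partial sums of the displacements. The height is $h$.
- *Waiting* leaves $\rho$ unchanged.

A *ladder* is a decreasing arithmetic progression. Distances between players now refer to $\rho$.

The *flow* out of a set $A$ during a period of time is

$$\Phi=K\sum_n\sum_{i\in A,\,j\notin A}w_{ij}^n.$$

By (2.1), $T$ tournaments during which $A$ is at distance at least $d$ from its complement contribute at most $CTe^{-d}$ to $\Phi$.

**Lemma 4.2 (Projection).** *Let $A=\{1,\dots,k\}$. Consider a period with flow $\Phi$ that includes $T$ tournaments during which both $A$ and its complement are gathered. The errors $v$ and $v'$ at the start and at the end of the period satisfy*

$$\|v'-\langle v,e_k\rangle e_k\|\le(2\Phi+e^{-cT})\|v\|.$$

**Proof:** Delete from each $H_n$ the weights between $A$ and its complement. All the update matrices, old and new, have norm at most $1$. So their product changes by at most $2\Phi$ in norm. The new matrices are symmetric and fix $e_k$. When both groups are gathered, their internal weights are at least $c$. The new matrix then contracts the orthogonal complement of $\{\mathbf 1,e_k\}$ by a factor $e^{-c}$. $\square$

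**Lemma 4.3 (Preparation).** *For every large $g$, a finite path leads to a decreasing list $\rho$ with gaps in $[g/2,Ng]$ such that, for one choice of sign, $\pm\langle v,e_l\rangle\ge c\|v\|>0$ for all $l$. The constant $c$ does not depend on $g$.*

**Proof:** Gather all the players and spread them into a ladder with gap $g$. The error is nonzero, so some $k$ satisfies $|\langle v,e_k\rangle|\ge c\|v\|$. Gather $\{1,\dots,k\}$ and its complement, wait for $\lceil g\rceil$ tournaments, and spread both groups into ladders with gap $g/2$. This takes at most $Cge^{g/2}$ tournaments, and the two groups stay at distance at least $g$. Lemma 4.2 and (2.4) give the result. $\square$

Since $\|v^n\|$ is positive and nonincreasing, it suffices to prove the lower bounds for large $n$.

### 4.2 Two and three players

**Proposition 4.4.** *For $N\in\{2,3\}$, scores in $\{0,1\}$ can achieve $\|v^n\|\ge cn^{-2/N}$.*

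**Proof:** For $N=2$, let player $1$ always win, and put $x_n=R_1^n-R_2^n$. Then $\Delta x=2Kb(-x_n)$, so $x_n\to\infty$ and $x_n\le\ln n+C$. The error is multiplied by $1-\lambda_n$, where $\lambda_n=2Kw_{12}^n\le e^{\omega_n}\Delta x$. Proposition 3.1 gives $\omega_n\le Ce^{-x_n}$. Since $\lambda_n\leq K/2<1$ and $\lambda_n\le Ce^{-x_n}$, we get

$$-\ln(1-\lambda_n)\le(1+Ce^{-x_n})\,\Delta x. \tag{4.2}$$

The series $\sum e^{-x_n}\Delta x$ converges. Hence $\|v^n\|\ge ce^{-x_n}\ge c/n$.

For $N=3$, apply Lemma 4.3 with a fixed large $g$. Up to a common sign, $V_1=v_1$ and $V_2=-v_3$ are then positive. From now on let $i$ beat $j$ whenever $i<j$. Put $x=R_1$ and $y=-R_3$. Then

$$\Delta x=K\big(b(-g_1)+b(-g_1-g_2)\big),\qquad\Delta y=K\big(b(-g_2)+b(-g_1-g_2)\big).$$

By symmetry, assume that $x\le y$ at the start. Since $g_2-g_1=3(y-x)$ and $3K/4<1$, each tournament multiplies $y-x$ by a number in $(0,1)$. So $g_1$ increases, $x\to\infty$, and

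$$x-C\le g_1\le x\le g_2.$$

In particular the gaps stay large, and $w_{13}\le\min(w_{12},w_{23})$. The error satisfies

$$\begin{aligned}V_1^{n+1}&=(1-2Kw_{12}-Kw_{13})V^n_1+K(w_{12}-w_{13})V^n_2,\\ V_2^{n+1}&=(1-2Kw_{23}-Kw_{13})V^n_2+K(w_{23}-w_{13})V^n_1.\end{aligned}$$

All four coefficients are nonnegative. Thus $\min(V_1,V_2)$ is multiplied by at least $1-\lambda_n$, where

$$\lambda_n=K\big(\max(w_{12},w_{23})+2w_{13}\big)\le e^{\omega_n}(1+4e^{-g_2})\Delta x,\qquad\lambda_n\le3K/4.$$

With Proposition 3.1, this gives (4.2) again. Consequently $V_1\ge ce^{-x}$, while $\|v\|\le Ce^{-x}$.

Given a large $n$, stop the first time that $x\ge\frac23\ln n+C_1$. Restart Lemma 4.1 from the current ratings, gather $\{2,3\}$, and wait for $n$ tournaments. Player $1$ is at distance at least $x-C$ from the others during the gathering, and at distance $3x/2$ afterwards. The flow out of $\{1\}$ is therefore at most

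$$Cxe^{-x}+Cne^{-3x/2}\le Cxe^{-x}+Ce^{-3C_1/2}.$$

Choose $C_1$ large. For large $n$, Lemma 4.2 shows that the final error is at least $ce^{-x}\ge cn^{-2/3}$. At least $n$ tournaments have been played, so the same bound holds for $\|v^n\|$. $\square$

### 4.3 Four players or more

**Proposition 4.5.** *For $N\ge4$, there is an infinite sequence of scores in $\{0,1\}$ such that $\|v^n\|\ge c(\ln n)^{-\alpha}$ for all $n\ge2$.*

**Proof:** Apply Lemma 4.3 with $g$ large, and then repeat the following two stages.

*Stage A.* Gather $\{1,2\}$ and $\{3,\dots,N\}$, and let $D$ be the distance between these groups. Wait for $\lceil e^{D/2}\rceil$ tournaments. Spread $\{1,2\}$ to the gap $h=\frac23D-\sqrt D$. During the spreading, the groups stay at distance at least $D-h/2\ge h+\sqrt D$.

*Stage B.* Gather $\{2,\dots,N\}$. Its distance to player $1$ stays at least $h$ and becomes

$$D'=D+\frac h2-\frac{D-h/2}{N-1}=\mu D+O(\sqrt D),\qquad\mu=\frac{4N-6}{3N-3}\ge\frac{10}9 .$$

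Wait for $\lceil e^{D'/2}\rceil$ tournaments. Spread $\{2,\dots,N\}$ into a ladder with gap $h'=2D'/N-\sqrt{D'}$. Its distance to player $1$ stays at least $D'-(N-2)h'/2\ge h'+\sqrt{D'}$.

After stage B, the whole list is within $O(\sqrt D)$ of a ladder with gap $2D'/N$. So the next stage A produces the distance $D'+O(\sqrt D)$. The successive distances satisfy $D_{k+1}=\mu D_k+O(\sqrt{D_k})$. For large $g$ they grow geometrically, and $D_k\asymp\mu^k$ once $g$ is fixed.

In each stage, the gathering lasts at most $CD$ tournaments at distance at least $cD$. The spreading has a height smaller than the distance by at least $\sqrt D$. So the flow out of $\{1,2\}$ in stage A, and out of $\{1\}$ in stage B, is at most $e^{-c\sqrt D}$.

By Lemma 4.2, the stages act alternately as the projections onto $e_2$ and $e_1$. Their relative errors are summable, and the sum is as small as we wish when $g$ is large. By Lemma 4.3, the first projection retains a fixed fraction of the error. Each later stage therefore multiplies $\|v\|$ by $\langle e_1,e_2\rangle$, up to summable corrections. Since

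$$\langle e_1,e_2\rangle^2=\frac{N-2}{2N-2}\ge\frac13,$$

the error after $k$ cycles is at least $c3^{-k}$.

If the time $n$ falls in cycle $k+1$, then $n\ge e^{D_k/2}$, so $(10/9)^k\le C\ln n$. Hence $\|v^n\|\ge c3^{-k-1}\ge c(\ln n)^{-\alpha}$. $\square$

### 4.4 Many players

When $N$ is large, a player who loses to many opponents at once falls quickly. That player can pass another one while exchanging only a fraction $O(1/N)$ of the error.

**Proposition 4.6.** *For $N$ larger than an absolute constant, there is an infinite sequence of scores in $\{0,1\}$ such that $\|v^n\|\ge c(\ln n)^{-C_*/N}$ for all $n\ge2$.*

**Proof:** First wait until $\omega_n\le1$, which is possible by Proposition 3.3. Apply Lemma 4.3, gather $\{2,\dots,N\}$, and wait for $\lceil g\rceil$ tournaments. Lemma 4.2 shows that we can reach a state with $|\langle v,e_1\rangle|\ge\|v\|/2$, in which player $1$ is at an arbitrarily large distance $72M$ above all the others.

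Call the players $2,\dots,13$ the *helpers*, and the remaining $N'=N-13$ players the *crowd*. Measure levels in the unit $M$, starting from the initial common level of the players $2,\dots,N$. To *drop* a player is to transfer points from that player to the crowd, in equal shares. One cycle consists of seven steps.

1. Spread the players $2,\dots,N$ so that the helpers are at level $70$ and the crowd is at $70-h,70-2h,\dots,70-N'h$. Conservation requires $h=140(N-1)/(N'(N'+1))$, which is at most $1$ for large $N$. Then gather the crowd.
2. Drop player $1$ from $72$ to $30$.
3. Spread the helpers to $(120,100,80,60,\dots,60)$, a list with mean $70$.
4. Drop all the helpers except the first one to $10$, one at a time.
5. Transfer $44$ from the first helper to player $1$. Their levels become $76$ and $74$.
6. Drop the first helper to $10$.
7. Gather the players $2,\dots,N$ and wait for $\lceil e^M\rceil$ tournaments.

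From the end of step 1, conservation keeps the level of the crowd in $[-1,1]$, provided that $N$ exceeds an absolute constant. The cycle ends in a configuration of the initial form, with $M$ multiplied by at least $74/72$.

We now estimate the flow out of $\{1\}$. In step 1 the height is at most $M$ and the distance is at least $2M$. In step 3 the height is $20M$ and the distance is at least $29M$. Steps 5 and 7 have height $0$ and distance at least $2M$. So these four steps contribute $o(1)$ as $M\to\infty$.

A dropped player stays at least $9M$ above the crowd. By (4.1), we can give each member of the crowd between $K/4$ and $K/2$ points per tournament. The dropped player then falls at a constant speed $u$ with $KN/8\le u\le2$, and the drop lasts at most $CM$ tournaments.

Player $1$ passes, or is passed by, a helper $12+11+1=24$ times. During such a drop, the difference between their ideal ratings runs through an arithmetic progression with step $u$. By (2.1), this pair contributes at most

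$$Ke^9\cdot\frac2{1-e^{-u}}\le\frac{C_*K}u\le\frac{C_*}N .$$

During a drop, all the other players stay at distance at least $2M$ from player $1$ and contribute $o(1)$.

For large $M$, Lemma 4.2 thus gives

$$\|v'-\langle v,e_1\rangle e_1\|\le\varepsilon\|v\|,\qquad\varepsilon=C_*/N,$$

over each cycle. Take $N$ so large that $\varepsilon\le1/6$. Then the condition $|\langle v,e_1\rangle|\ge\|v\|/2$ is preserved, and $|\langle v',e_1\rangle|\ge(1-2\varepsilon)|\langle v,e_1\rangle|$.

If the time $n$ falls in cycle $k+1$, step 7 of the previous cycle shows that $(74/72)^k\le C\ln n$. Hence $\|v^n\|\ge c(1-2\varepsilon)^{k+1}\ge c(\ln n)^{-C_*/N}$. $\square$

**Proof of Theorem 2.1:** The upper bounds are Propositions 3.1, 3.2 and 3.3. The lower bounds are Propositions 4.4, 4.5 and 4.6. For the bounded set of values of $N$ not covered by Proposition 4.6, enlarge $C_*$ so that $C_*/N\ge\alpha$ and use Proposition 4.5. $\square$

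## 5 On the remaining contractivity

In [10] the logistic Elo system is described as almost contractive in practice. Theorem 2.1 shows which part of this description holds for all results. Under (1.2), the initial list is always forgotten, with a uniform rate. From four players on, however, that rate is slower than every power of $n$. A geometric or polynomial rate for such a tournament therefore needs an additional assumption, such as randomness of the results or a cap on the ratings.

The sequences of Section 4 require very large rating gaps and very long runs of prescribed results. They say nothing about the typical speed of convergence in a real league.

For $N\ge5$ the exact power of $\ln n$ is not determined here, and we have not proved that $\ln E_n/\ln\ln n$ converges. The factor $\ln N$ between the two exponents comes from the factor $N^2$ in (3.6). We expect $1/N$ to be the correct order.
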